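# OUT-OF-CLUSTER MODEL SELECTION IN REGRESSION WHEN THE CLUSTERING IS IMPERFECT

Claude

*Autonomous unpublished manuscript*

**Abstract:** When regression models are fitted within clusters of the explanatory variables, the number of clusters can be chosen by combining AIC with an exclusion step based on out-of-cluster prediction. This method is known to be consistent when the dimension and the number of candidates are fixed and one candidate partition is exactly correct. We remove these restrictions. First, we find the order of the number of misclassified subjects that the method tolerates. For fixed parameters it is $n^a(\log n)^{1-a}$, where $a\in[0,1/2]$ is determined by a margin exponent, whereas for BIC it is $\log n$. Second, we propose an exclusion procedure that compares clusters across partitions and can tolerate a constant proportion of misclassified subjects. Its finite-sample error bound does not depend on the true or the maximal number of clusters. The bound covers smooth parametric models, Cox regression, and linear and logistic regression in growing dimension. For logistic regression, a matching lower bound shows that the required separation is minimax optimal jointly in the cluster size, the dimension, and the amount of misclassification.

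*Key words and phrases:* AIC, minimax separation, misclassification, model selection, out-of-cluster prediction, regression with unsupervised clustering.

## 1. Introduction

This paper concerns a two-stage analysis of heterogeneous data. Subjects are grouped by their explanatory variables, for example by K-means, and each group receives its own regression model. The response plays no part in forming the groups, but it can be used to decide how many there should be. AIC (Akaike, 1973), BIC (Schwarz, 1978), and the criterion of Katahira (2023) do this through the fit within each group.

Ueki (2026) proposed to discard a partition when one of its clusters is predicted about as well by the model of another cluster as by its own, and to apply AIC to the partitions that remain. Theorem 2 of that paper states that the resulting criteria, AICex1 and AICex2, are consistent. It keeps the dimension and the number of candidates fixed, and requires one candidate to equal the true partition, at least with probability tending to one. The last requirement fails whenever the cluster distributions overlap by a fixed amount, as they do in a fixed normal mixture.

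Exact recovery is also assumed in the consistency theorem of Teng et al. (2026) for latent class regression. For subjects with repeated measurements, the number of groups can be selected by sequential tests (Lu and Su, 2017; Vogt and Schmid, 2017) or by cross-validation (Li et al., 2022). In that setting, Dzemski and Okui (2020) allow misclassification when estimating coefficients, and Nishi (2026) allows departures from exact grouping by letting the penalty dominate the approximation error. Here each subject has one response, and the partitions are supplied by an arbitrary unsupervised method.

We first extend Ueki's theorem, for the same two criteria, to imperfect partitions that need not be nested. For fixed parameters, the criteria tolerate $o(\sqrt{n\log n})$ misclassified subjects if the regression surfaces stay apart, and $o(n^{1/4}\log^{3/4}n)$ if they cross transversally. BIC tolerates $o(\log n)$. All three orders are sharp. Out-of-cluster prediction thus has a polynomial advantage over BIC that cannot be seen under exact recovery.

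We then introduce a third exclusion procedure. With $m$ parameters per cluster, groups of size $w$, and misclassification of size $s$, it succeeds when the squared distances between cluster parameters exceed a multiple of
$$
\frac{\sqrt m}{w}+\frac{s^2}{w^2}.
$$
There is no logarithmic factor in the sample size or in the number of clusters. For logistic regression, no rule can improve on this order. The original criteria need a squared distance of order $m\log(w)/w$ even when $s=0$.

Several ingredients come from earlier work. Removing diagonal terms from a squared distance goes back to Bai and Saranadasa (1996), and Chen et al. (2023) use products of half-sample contrasts to count change points. Choosing the smallest model that no larger model contradicts is the principle of Lepski (1990). Amplification by majority vote appears in Nemirovsky and Yudin (1983). Our margin condition is modeled on Mammen and Tsybakov (1999), and Lemma 2 uses the Hellinger argument of Wong and Shen (1995). The minimax bound uses the second-moment method (Baraud, 2002) and the matching of contaminated distributions (Chen et al., 2018).

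## 2. Methods

### 2.1 Regression with imperfect clustering

**Regression model:** Subject $i\in\{1,\dots,n\}$ has explanatory variables $x_i$, a response $y_i$, and an unobserved label $z_i\in\{1,\dots,K_0\}$. We condition throughout on the explanatory variables, the labels, and the candidate partitions. The responses are independent, and $y_i$ has density $f(\cdot\mid x_i;\theta_{z_i})$. The parameters $\theta_1,\dots,\theta_{K_0}\in\Theta\subset\mathbb R^m$ are distinct. Put
$$
\delta=\min_{j\ne l}\|\theta_j-\theta_l\|,\qquad \Delta=n\delta^2,
$$
with $\delta=1$ if $K_0=1$. Write $\ell_i(\theta)=\log f(y_i\mid x_i;\theta)$. For a set $A$ of subjects, let $\ell_A=\sum_{i\in A}\ell_i$, and let $\widehat\theta_A$ maximize $\ell_A$ over $\Theta$.

**Unsupervised clustering:** For $K=1,\dots,K_{\max}$, candidate $K$ is a partition of the subjects into *cells* $\mathcal C_1^{(K)},\dots,\mathcal C_K^{(K)}$, formed without using the responses. We assume $K_0\le K_{\max}$. The cells of candidate $K_0$ are numbered to correspond to the true clusters, and
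$$
S=\{i: i\notin \mathcal C^{(K_0)}_{z_i}\}
$$
is the set of misclassified subjects. Ueki (2026) treats the case $S=\emptyset$.

### 2.2 Selection of the number of clusters

**AIC and BIC:** These criteria add $2mK$ and $mK\log n$, respectively, to $-2\sum_{\mathcal C}\ell_{\mathcal C}(\widehat\theta_{\mathcal C})$, where the sum is over the cells of candidate $K$.

**Exclusion procedures 1 and 2:** For distinct cells $\mathcal C,\mathcal C'$ of one candidate, consider the inequality
$$
D(\mathcal C,\mathcal C'):=2\{\ell_{\mathcal C}(\widehat\theta_{\mathcal C})-\ell_{\mathcal C}(\widehat\theta_{\mathcal C'})\}<m\log|\mathcal C|. \tag{2.1}
$$
The first procedure of Ueki (2026) discards the candidate if (2.1) holds for some ordered pair. The second discards it if some pair satisfies (2.1) in both orders. AICex1 and AICex2 minimize AIC over the respective survivors.

### 2.3 Out-of-cluster comparison across partitions

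A misclassified subject can change a log-likelihood by a constant, while it moves an estimate based on $w$ subjects by only about $1/w$. Our procedure therefore compares estimates. It asks whether subjects whom candidate $K$ puts together, but a larger candidate keeps apart, follow the same model.

The procedure uses only *regular* sets of subjects. Regularity is a condition on the explanatory variables alone, and is defined for each model below. The empty set is not regular. For tuning constants $\lambda>0$ and $\gamma\ge0$, put
$$
\tau(w)=\frac{\lambda\sqrt m}{w}+\frac{\gamma^2}{w^2}.
$$

**Exclusion procedure 3:** For each $K<K'$, proceed as follows. All ties, pairings, and splits are settled without using the responses.

1. For each cell of candidate $K'$, take its largest intersection with a cell of candidate $K$. Call this its *core*.
2. Within each cell of candidate $K$, arrange the cores in disjoint pairs, leaving at most one unpaired.
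3. Split each core $A$ into halves $A_1,A_2$ whose sizes differ by at most one.
4. For each pair $(A,B)$, let $w$ be the size of the smallest of its four halves. The pair *votes against* $K$ if all four halves are regular and
$$
T(A,B):=\langle\widehat\theta_{A_1}-\widehat\theta_{B_1},\ \widehat\theta_{A_2}-\widehat\theta_{B_2}\rangle>\tau(w).
$$
5. Exclude $K$ if more than half of the pairs vote against it.

The selected number $\widehat K$ is the smallest $K$ that no $K'>K$ excludes. It exists because $K_{\max}$ is never excluded.

For a linear predictor with $n^{-1}\sum_i x_ix_i^T=I$, the statistic $T$ is the average over subjects of the product of two independent estimates of the gap between the predictions from $A$ and from $B$.

### 2.4 Theoretical study

Fix a constant $L\ge1$. Each model class below comes with a definition of regular sets and a measure $s$ of the size of $S$.

**(M1) Smooth parametric models, $m$ fixed.** The set $\Theta$ is compact and convex, and the support of the density does not depend on $\theta$. Each $\ell_i$ is twice continuously differentiable, and $E_\theta\nabla\ell_i(\theta)=0$. There are numbers $b_i=b(x_i)\ge1$ with
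$$
\sup_{\theta'\in\Theta}E_{\theta'}\sup_{\theta\in\Theta}\{\|\nabla\ell_i(\theta)\|+\|\nabla^2\ell_i(\theta)\|\}^2\le b_i^2 .
$$
Let $h_i^2(\theta,\theta')=\frac12\int\{f^{1/2}(y\mid x_i;\theta)-f^{1/2}(y\mid x_i;\theta')\}^2$ be the squared Hellinger distance. A set $A$ is regular if
$$
\sum_{i\in A}b_i^2\le L|A|\quad\text{and}\quad \sum_{i\in A}h_i^2(\theta,\theta')\ge \frac{|A|}{L}\|\theta-\theta'\|^2\ \text{ for all }\theta,\theta'\in\Theta.
$$
Put $s=\sum_{i\in S}b_i$.

**(M2) Linear and logistic regression, $m$ arbitrary.** In the linear case, $Ey_i=x_i^T\theta_{z_i}$, $\operatorname{var}(y_i)\le L$, and $\widehat\theta_A$ is the least squares estimator. A set $A$ is regular if $\sum_{i\in A}x_ix_i^T\succeq(|A|/L)I$.

In the logistic case, $\Theta=\{\|\theta\|\le L\}$ and $\|\theta_j\|\le L-1$. Regularity also requires $\sum_{i\in A}|x_i^Tu|^3\le L|A|$ for all unit vectors $u$.

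In both cases, for $i\in\mathcal C_j^{(K_0)}$, let $\nu_i$ be the true mean of $y_i$ minus its mean under $\theta_j$. Put $s=\sup_{\|u\|=1}\sum_{i\in S}|\nu_ix_i^Tu|$.

When $b_i$, or $\|\nu_ix_i\|$, is bounded, $s$ is at most a constant times $|S|$. Class (M1) includes Gaussian regression with cluster-specific variances, and logistic and Poisson regression. It imposes smoothness on all of $\Theta$, in place of the local conditions of Ueki (2026), because a candidate cell may mix several true clusters.

**Exclusion procedures 1 and 2:** We use two conditions.

**(C1)** We have $\sum_{i=1}^n b_i^2\le Ln$, and every cell and every true cluster has at least $n/L$ members. For each candidate, the largest intersection of each cell with a true cluster is regular, and so is the largest intersection of each true cluster with a cell.

**(C2)** For some $\alpha\in[0,\infty]$, all $j\neq l$, and all $0<t<1/L$,
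$$
\sum_{i:\,h_i(\theta_j,\theta_l)\le t\delta b_i}b_i^2\le Ln(Lt)^\alpha .
$$

Condition (C2) limits the number of subjects for whom two cluster models nearly agree. For $\alpha=0$ it follows from (C1). For $\alpha=\infty$ the right side is zero, so the models stay apart at every $x_i$. The value $\alpha=1$ describes regression surfaces that cross within the range of continuously distributed explanatory variables. Define
$$
a=\frac{\alpha}{2\alpha+2}\in[0,\tfrac12],\qquad s_n^*=\Delta^a(\log n)^{1-a},
$$
with $a=1/2$ when $\alpha=\infty$.

**Theorem 1.** *Assume (M1), (C1), and (C2). Let $K_{\max}$ be fixed and $\Delta/\log n\to\infty$. If $s=o(s_n^*)$, then AICex1 and AICex2 both select $K_0$ with probability tending to one. If $s=o(\log n)$, so does BIC.*

All proofs are in the Supplementary Appendix. The case $s=0$, $\alpha=0$ is consistency under exact recovery. Theorem 4 below shows that neither order can be increased.

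**Exclusion procedure 3:** Here a single condition suffices.

**(C3)** For every $K<K_0$, the halves of all cores formed in comparing $K$ with $K'=K_0$ are regular.

Let $w_j$ be the smallest size of such a half within $\mathcal C_j^{(K_0)}$. For nested candidates, as in hierarchical clustering, $w_j=\lfloor|\mathcal C_j^{(K_0)}|/2\rfloor$. For arbitrary candidates and $K_0\ge2$, we have $w_j\ge\lfloor|\mathcal C_j^{(K_0)}|/(2K_0-2)\rfloor$.

**Theorem 2.** *Assume (M1) or (M2), and (C3). There is a constant $c_0>0$ such that, if $s\le c_0\gamma$ and*
$$
\|\theta_j-\theta_l\|^2\ge4\,\tau\{\min(w_j,w_l)\}\quad\text{for all } j\ne l, \tag{2.2}
$$
*then*
$$
P(\widehat K\ne K_0)\le\frac1{c_0\lambda}.
$$
*Under (M1), $c_0$ depends only on $L$, $m$, and $\Theta$. Under (M2), it depends only on $L$.*

The theorem holds for every $n$, $K_0$, and $K_{\max}$. It needs no margin condition and assumes nothing about the candidates larger than $K_0$.

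**Corollary 1.** *Assume (M1) or (M2), and (C3). Let $m$ and $K_0$ be fixed, and let each cell of candidate $K_0$ have at least $n/L$ members.*

*(i) With $\lambda=\log n$ and $\gamma=\sqrt{n\log n}$, the estimator $\widehat K$ is consistent whenever $\Delta/\log n\to\infty$ and $s=o(\sqrt{n\log n})$.*

*(ii) There is $c>0$ such that, for any $0<\delta_0\le\delta$, the choice $\lambda=cn\delta_0^2$ and $\gamma=cn\delta_0$ gives $P(\widehat K\ne K_0)\le(c^2n\delta_0^2)^{-1}$ whenever $s\le c^2n\delta_0$.*

Both parts follow from Theorem 2, since every $w_j$ is at least a constant times $n$. Table 1 collects the results for fixed parameters.

**Table 1.** Misclassification under which consistency is guaranteed, for fixed $m$, $K_0$, and $\delta$.

| Rule | Size of $s$ | Result |
|---|---|---|
| AICex1, AICex2 | $0$ | Ueki (2026) |
| BIC | $o(\log n)$, sharp | Theorems 1 and 4 |
| AICex1, AICex2 | $o\{n^a(\log n)^{1-a}\}$, sharp | Theorems 1 and 4 |
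| Procedure 3, default tuning | $o(\sqrt{n\log n})$, for every $\alpha$ | Corollary 1(i) |
| Procedure 3, given $\delta_0\le\delta$ | a constant times $n\delta_0$ | Corollary 1(ii) |

**Remark 1.** Procedure 3 gains power even when $S=\emptyset$. Consider Gaussian regression with unit variance and two true clusters of size $N$, each with Gram matrix $NI$. Both values of $D$ equal $N\|\widehat\theta_{\mathcal C}-\widehat\theta_{\mathcal C'}\|^2=\{\sqrt N\delta+O_p(\sqrt m)\}^2$. Procedures 1 and 2 therefore discard the true model with probability tending to one if $N\delta^2\le\frac12m\log N$. Under (C3), Theorem 2 with a slowly increasing $\lambda$ needs only $N\delta^2/\sqrt m\to\infty$.

### 2.5 Cox regression model

Ueki (2026) showed that partial log-likelihoods need a normalization before they are compared across partitions. Procedure 3 makes no such comparison, so it can use the maximum partial likelihood estimator $\widehat\theta_A$ directly.

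**(M3) Cox regression, $m$ fixed.** We have $\|x_i\|\le L$ and $\Theta=\{\|\theta\|\le L\}$. In cluster $j$, the hazard is $h_{0j}(t)\exp(x_i^T\theta_j)$. Follow-up ends at time $t_0$, and $1/L\le\int_0^{t_0}h_{0j}\le L$. Each censoring time is independent of the survival time, and is at least $t_0$ with probability at least $1/L$. A set $A$ is regular if the empirical covariance matrix of $(x_i)_{i\in A}$ is at least $I/L$. Put $s=|S|$.

**Theorem 3.** *Theorem 2 and Corollary 1 hold under (M3), with $c_0$ depending only on $L$ and $m$.*

## 3. Lower bounds

### 3.1 Gaussian regression model

The first lower bound concerns the criteria of Theorem 1.

**Theorem 4.** *For each $\alpha\in[0,\infty]$ there are constants $L$ and $\kappa$ with the following property. Let $\delta=\delta_n\in(0,1]$ satisfy $\Delta/\log n\to\infty$, and let $N_n$ be integers with $\kappa s_n^*\le N_n\le n/20$. For large $n$, there are Gaussian linear models and candidates with*
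$$
m=2,\quad K_0=3,\quad K_{\max}=4,\quad |S|=N_n,
$$
*which have separation $\delta$, satisfy (M1), (C1), and (C2) with bounded $b_i$, and for which AICex1 and AICex2 select $K_0$ with probability tending to zero. The same holds for BIC, even with $\alpha=\infty$, whenever $\log n\le N_n\le n/20$.*

In the construction, an overfitted candidate misplaces subjects near a crossing of two regression lines. This costs little likelihood, but moves one estimate far enough to escape exclusion.

### 3.2 Logistic regression model

The second lower bound concerns all selection rules. Let $\mathbf e$ be the first coordinate vector.

**Theorem 5.** *There are absolute constants $L,\kappa,c_1>0$ with the following property. Let $m\ge1$ and $w\ge\kappa m^{3/2}$ be integers, let $0\le\bar s\le w$, and put*
$$
\delta_1^2=c_1\left(\frac{\sqrt m}{w}+\frac{\bar s^2}{w^2}\right).
$$
*Let $K\ge2$ be any integer such that $\{1\le\|\theta\|\le2\}$ contains $K-1$ points, including $\mathbf e$, at mutual distance at least $\delta_1$. There are explanatory variables and nested candidates $1,\dots,K+1$ such that:*

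*(i) all halves of cores are regular and have at least $w$ members;*

*(ii) every selection rule errs with probability at least $1/3$ for some logistic model in (M2) with $K_0\in\{K,K+1\}$, $\delta\ge\delta_1$, and $\max(s,|S|)\le\bar s$.*

On these designs, Theorem 2 with $\lambda=4/c_0$ and $\gamma=\bar s/c_0$ gives error probability at most $1/4$ once $\delta$ exceeds a constant multiple of $\delta_1$. The minimax squared separation is therefore of order $\sqrt m/w+\bar s^2/w^2$. The restriction $w\gtrsim m^{3/2}$ is already implied by regularity; see the proof of Lemma 3.

## 4. Discussion

Out-of-cluster exclusion does not need an exactly correct partition. The original criteria tolerate misclassification up to the order $s_n^*$, and can fail beyond it. Comparing estimates across partitions raises the tolerance to a constant proportion, removes the margin condition, and allows the dimension and the number of clusters to grow.

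Some choice of tolerance, such as $\gamma$, cannot be avoided. The proof of Theorem 5 gives two descriptions of one distribution of the responses. The first has an additional cluster and no misclassification, and the second has misclassified subjects and no additional cluster.

The results have limits. For non-nested candidates, $w_j$ may be smaller than the cell size by a factor of order $K_0$, and we do not know whether this loss is necessary. The minimax bound is proved for logistic regression, and a known continuous error distribution may permit a better dependence on $s$. Theorem 1 does not cover the partial likelihood. The constants are not optimized, and the practical calibration of $\lambda$ and $\gamma$ calls for a numerical study, which we have not carried out.

## Supplementary Appendix

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $L$, also on $m$ and $\Theta$ under (M1) and (M3), and also on $K_{\max}$ and $\alpha$ in the proofs of Lemma 2 and Theorems 1 and 4.

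### A.1 Proof of Theorem 1

Under (M1), let $\mathrm{KL}_i(\theta,\theta')=E_\theta\{\ell_i(\theta)-\ell_i(\theta')\}$. For a set $A$ and a label $j$, put
$$
Z_A=\sup_{\theta\in\Theta}\|\nabla\ell_A(\theta)-E\nabla\ell_A(\theta)\|,\qquad W_{A,j}=\sum_{i\in A}b_ih_i(\theta_{z_i},\theta_j),\qquad U_{A,j}=Z_A+3W_{A,j}.
$$

**Lemma 1.** *Under (M1), $EZ_A^2\le C\sum_{i\in A}b_i^2$. Moreover, for all $\theta,\theta',\theta''\in\Theta$,*
$$
2h_i^2(\theta,\theta')\le \mathrm{KL}_i(\theta,\theta')\le \tfrac12b_i\|\theta-\theta'\|^2, \tag{A.1}
$$
$$
\|E_{\theta'}\nabla\ell_i(\theta)-E_{\theta''}\nabla\ell_i(\theta)\|\le3b_ih_i(\theta',\theta''), \tag{A.2}
$$
$$
\Big|\ell_A(\theta)-\ell_A(\theta_j)+\sum_{i\in A}\mathrm{KL}_i(\theta_j,\theta)\Big|\le U_{A,j}\|\theta-\theta_j\|. \tag{A.3}
$$

*Proof.* Let $H_i=\sup_\theta(\|\nabla\ell_i\|+\|\nabla^2\ell_i\|)$, and let $\sigma_i$ be independent random signs. Symmetrization gives $EZ_A^2\le4E\sup_\theta\|\sum_A\sigma_i\nabla\ell_i(\theta)\|^2$. Given the responses, each coordinate of this sum has sub-Gaussian increments of scale $(\sum_AH_i^2)^{1/2}\|\theta-\theta'\|$, and has second moment at most $\sum_AH_i^2$ at any one point. The entropy integral of $\Theta$ is finite. Dudley's inequality (Vershynin, 2018, Section 8.1) therefore bounds the conditional second moment of the supremum by $C\sum_AH_i^2$. This proves the first claim.

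In (A.1), Jensen's inequality gives $\mathrm{KL}_i\ge-2\log(1-h_i^2)\ge2h_i^2$. The upper bound follows from Taylor's formula and the score identity. For (A.2), factor the difference of the densities as $(\sqrt{f'}-\sqrt{f''})(\sqrt{f'}+\sqrt{f''})$. The Cauchy–Schwarz inequality gives the bound $\sqrt2h_i\cdot2b_i$.

By (A.2), $\|\nabla\ell_A(\theta)-\sum_AE_{\theta_j}\nabla\ell_i(\theta)\|\le U_{A,j}$ on $\Theta$. Integrating from $\theta_j$ to $\theta$ gives (A.3). ∎

Now assume (C1). Give each cell $\mathcal C$ the label $j$ of its largest intersection with a true cluster, and write $U_{\mathcal C}=U_{\mathcal C,j}$. That intersection is regular and has at least $n/(LK_{\max})$ members. With $v=\|\theta-\theta_j\|$, Lemma 1 gives
$$
-Cnv^2-U_{\mathcal C}v\le\ell_{\mathcal C}(\theta)-\ell_{\mathcal C}(\theta_j)\le-cnv^2+U_{\mathcal C}v,\qquad \|\widehat\theta_{\mathcal C}-\theta_j\|\le CU_{\mathcal C}/n. \tag{A.4}
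$$
Define
$$
G_{\mathcal C}(\theta)=\sum_{i\in\mathcal C}\{\ell_i(\theta_{z_i})-\ell_i(\theta)\},\qquad B_{\mathcal C}=\sum_{i\in\mathcal C}h_i^2(\theta_{z_i},\theta_j).
$$

**Lemma 2.** *Under (M1) and (C1), $\inf_\theta G_{\mathcal C}(\theta)\ge cB_{\mathcal C}-O_p(1)$.*

*Proof.* Put $B(\theta)=\sum_{i\in\mathcal C}h_i^2(\theta_{z_i},\theta)$. Regularity of the largest intersection gives $B(\theta)\ge cn\|\theta-\theta_j\|^2$. By the triangle inequality and (A.1),
$$
B_{\mathcal C}\le2B(\theta)+Cn\|\theta-\theta_j\|^2\le CB(\theta). \tag{A.5}
$$

Let $\mathcal N$ be a maximal $n^{-1/2}$-separated subset of $\Theta$. We have
$$
Ee^{-G_{\mathcal C}(\theta)/2}=\prod_{i\in\mathcal C}\{1-h_i^2(\theta_{z_i},\theta)\}\le e^{-B(\theta)}.
$$
By Markov's inequality,
$$
P\{G_{\mathcal C}(\theta')\le B(\theta')-t\text{ for some }\theta'\in\mathcal N\}\le e^{-t/2}\sum_{\theta'\in\mathcal N}e^{-cn\|\theta'-\theta_j\|^2}\le Ce^{-t/2}.
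$$
The last step holds because at most $(2k+1)^m$ points of $\mathcal N$ lie within $kn^{-1/2}$ of $\theta_j$.

Given $\theta$, choose $\theta'\in\mathcal N$ within $n^{-1/2}$ of it. For $\theta''$ on the segment between them, the score identity at $\theta''$, (A.2), and (A.1) give
$$
\|E\nabla\ell_{\mathcal C}(\theta'')\|\le3\sum_{i\in\mathcal C}b_ih_i(\theta_{z_i},\theta'')\le C\sqrt{nB(\theta'')}\le C\sqrt n\,\{\sqrt{B(\theta')}+1\}.
$$
Hence, uniformly in $\theta$,
$$
G_{\mathcal C}(\theta)\ge G_{\mathcal C}(\theta')-C\sqrt{B(\theta')}-C-Z_{\mathcal C}/\sqrt n\ge\tfrac12B(\theta')-O_p(1).
$$
Now apply (A.5). ∎

*Proof of Theorem 1.* Let $B_K$ be the sum of $B_{\mathcal C}$ over the cells of candidate $K$. It is nonrandom. Put $r_n=\{(1+s)s_n^*\}^{1/2}$, so that $1+s=o(r_n)$ and $r_n=o(s_n^*)$. Note also that $s_n^*=o(\Delta)$.

*Step 1: AIC rejects candidates with $B_K>r_n$.* For candidate $K_0$, the sum of $\inf_\theta G_{\mathcal C}(\theta)$ over the cells is at most $\sum_jG_{\mathcal C_j^{(K_0)}}(\theta_j)$. Only subjects in $S$ contribute to the latter sum, so its expected absolute value is at most $Cs$. By Lemma 2,
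$$
AIC(K)-AIC(K_0)\ge cB_K-O_p(1+s). \tag{A.6}
$$
With probability tending to one, this is positive for every $K$ with $B_K>r_n$.

*Step 2: underfitted candidates have $B_K>r_n$.* If $K<K_0$, two true clusters have their largest intersections in the same cell. At least one of them differs from the label of that cell. Its intersection is regular and has at least $cn$ members. Thus $B_K\ge c\Delta>r_n$ for large $n$.

*Step 3: overfitted candidates with $B_K\le r_n$ are excluded.* Take a cell $\mathcal C$ of such a candidate, with label $j$. Split the sum $W_{\mathcal C,j}$ according to whether $h_i(\theta_{z_i},\theta_j)\le t\delta b_i$. By (C2),
$$
W_{\mathcal C,j}\le K_0\,t\delta\, Ln(Lt)^\alpha+\frac{r_n}{t\delta}.
$$
Choose $t=(2L)^{-1}(r_n/\Delta)^{1/(\alpha+2)}$, read as $(2L)^{-1}$ if $\alpha=\infty$. Since $(2\alpha+2)/(\alpha+2)=1/(1-a)$,
$$
\frac{W_{\mathcal C,j}^2}{n}\le C\Delta\Big(\frac{r_n}{\Delta}\Big)^{1/(1-a)}=C\Big(\frac{r_n}{s_n^*}\Big)^{1/(1-a)}\log n=o(\log n).
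$$
Thus $U_{\mathcal C}^2/n=o_p(\log n)$. Because $K>K_0$, two cells $\mathcal C,\mathcal C'$ share a label. By (A.4), both $D(\mathcal C,\mathcal C')$ and $D(\mathcal C',\mathcal C)$ are at most $C(U_{\mathcal C}+U_{\mathcal C'})^2/n=o_p(\log n)$. Both procedures exclude $K$ with probability tending to one.

*Step 4: $K_0$ is retained.* Assume $K_0\ge2$, since candidate 1 is never excluded. Write $\mathcal C_j=\mathcal C_j^{(K_0)}$. As $|S|\le s=o(n)$, this cell has label $j$ for large $n$. Also $U_{\mathcal C_j}\le O_p(\sqrt n)+3s=o_p(n\delta)$, so $\widehat\theta_{\mathcal C_j}=\theta_j+o_p(\delta)$.

For $l\ne j$, put $v=\|\widehat\theta_{\mathcal C_l}-\theta_j\|$. With probability tending to one, $v\ge\delta/2$ and, by (A.4),
$$
D(\mathcal C_j,\mathcal C_l)\ge2\{\ell_{\mathcal C_j}(\theta_j)-\ell_{\mathcal C_j}(\widehat\theta_{\mathcal C_l})\}\ge 2cnv^2-2U_{\mathcal C_j}v\ge c\Delta/4>m\log n .
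$$

Steps 1–4 prove the claim for AICex1 and AICex2. For BIC, the right side of (A.6) gains the term $m(K-K_0)\log n$. If $s=o(\log n)$, this term dominates the $O_p(1+s)$ term for $K>K_0$. For $K<K_0$, the term $cB_K$ dominates both, by Step 2. ∎

### A.2 Proofs of Theorems 2 and 3

**Lemma 3.** *Under (M1), (M2), or (M3), there is a constant $\Lambda\ge1$ such that every regular $A\subset\mathcal C_j^{(K_0)}$ admits a decomposition $\widehat\theta_A-\theta_j=\xi_A+R_A$. Both terms are functions of the responses in $A$, and*
$$
E\xi_A=0,\qquad \operatorname{cov}(\xi_A)\preceq\frac{\Lambda}{|A|}I,\qquad E\Big(\|R_A\|-\frac{\Lambda s}{|A|}\Big)_+^2\le\frac{\Lambda\sqrt m}{|A|}.
$$
*Under (M2), $\Lambda$ depends only on $L$.*

*Proof.* Write $w=|A|$.

*Smooth models.* Take $\xi_A=0$. Since $h_i\le1$, we have $W_{A,j}\le s$. Regularity and Lemma 1 give $\|R_A\|\le C(Z_A+s)/w$, with $EZ_A^2\le Cw$.

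*Linear regression.* Put $\Gamma=\sum_Ax_ix_i^T$, $g_0=\sum_Ax_i(y_i-Ey_i)$, and $g_1=\sum_{A\cap S}\nu_ix_i$. Then $\|g_1\|\le s$. Take $\xi_A=\Gamma^{-1}g_0$ and $R_A=\Gamma^{-1}g_1$. We obtain $\operatorname{cov}(\xi_A)\preceq(L^2/w)I$ and $\|R_A\|\le Ls/w$.

*Logistic regression.* Keep the notation $\Gamma,g_0,g_1$. Let $\psi(t)=\log(1+e^t)$ and $H(\theta)=\sum_A\psi''(x_i^T\theta)x_ix_i^T$. By Hölder's inequality and regularity,
$$
\Gamma\preceq LwI,\qquad \|H(\theta)-H(\theta')\|\le Lw\|\theta-\theta'\|.
$$
For $\theta\in\Theta$ and a unit vector $u$, the same inequality gives
$$
\sum_{i\in A:\,|x_i^T\theta|>2L^3}(x_i^Tu)^2\le\frac1{2L^3}\sum_{i\in A}|x_i^T\theta|(x_i^Tu)^2\le\frac{w}{2L}.
$$
Hence $H(\theta)\succeq\psi''(2L^3)\,w(2L)^{-1}I$ throughout $\Theta$.

The score at $\theta_j$ is $g=g_0+g_1$. Put $v=\|g\|/w$ and $Q=\widehat\theta_A-\theta_j-H(\theta_j)^{-1}g$. Strong concavity gives $\|\widehat\theta_A-\theta_j\|\le Cv$, so $\|Q\|\le Cv$. If $\widehat\theta_A$ is interior, the score equation and the Lipschitz bound on $H$ give $\|Q\|\le Cv^2$. If it lies on the boundary, then $\|\widehat\theta_A-\theta_j\|\ge1$, so $v\ge c$ and again $\|Q\|\le Cv^2$. Considering the cases $\|g_0\|\le s$ and $\|g_0\|>s$, we obtain
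$$
\|Q\|\le C\min(v,v^2)\le C\big(s/w+\|g_0\|^2/w^2\big).
$$

Take $\xi_A=H(\theta_j)^{-1}g_0$ and $R_A=H(\theta_j)^{-1}g_1+Q$. Then $\operatorname{cov}(\xi_A)\preceq(C/w)I$. Since $E\|g_0\|^4\le3(\sum_A\|x_i\|^2)^2\le Cm^2w^2$, we have
$$
E(\|R_A\|-Cs/w)_+^2\le Cm^2/w^2.
$$
Finally, $\operatorname{tr}\Gamma\ge mw/L$, so some $i\in A$ has $\|x_i\|^2\ge m/L$. Taking $u=x_i/\|x_i\|$ in the third-moment bound gives $m^{3/2}\le Cw$. Thus $m^2/w^2\le C\sqrt m/w$.

*Cox regression.* Take $\xi_A=0$. Each subject has probability at least $c$ of an observed event, and probability at least $c$ of being at risk at $t_0$. Let $A^*$ be the members of $A$ at risk at $t_0$, and put
$$
V=w^{-2}\sum_{i,k\in A^*}(x_i-x_k)(x_i-x_k)^T.
$$
Regularity gives $EV\succeq cI$. Changing one response changes $V$ by at most $C/w$, so its entries have variance at most $C/w$ by the Efron–Stein inequality. By Chebyshev's inequality, outside an event of probability at most $C/w$, we have $V\succeq cI$, $|A^*|\ge cw$, and at least $cw$ observed events. Work on this good event.

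Every risk set contains $A^*$, and each normalized Cox weight in a risk set is at least $c/w$ for all $\theta\in\Theta$. Each weighted risk-set covariance matrix is therefore at least $cV$. The negative Hessian of the partial log-likelihood is the sum of these matrices over the events, so it is at least $cwI$. Thus $\|R_A\|\le C\|g\|/w$, where $g$ is the partial likelihood score at $\theta_j$.

Replace the responses in $A\cap S$ by independent responses with the hazard of cluster $j$, censored at $t_0$. Let $g^\circ$ be the resulting score. The modified sample follows a single Cox model, so $g^\circ$ is a sum of counting-process martingale integrals with bounded predictable integrands (Andersen and Gill, 1982). Hence $E\|g^\circ\|^2\le Cw$.

The replaced subjects contribute at most $Cs$ to $\|g-g^\circ\|$ through their own terms. At any other event time, the two risk sets differ by at most $s$ subjects, and the original one has at least $cw$ members. Their weighted means therefore differ by at most $Cs/w$. Summing gives $\|g-g^\circ\|\le Cs$.

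Thus $\|R_A\|\le C(s+\|g^\circ\|)/w$ on the good event, and $\|R_A\|\le2L$ otherwise. This proves the required bound. ∎

*Proof of Theorems 2 and 3.* Put $c_0=(64\cdot4300\Lambda)^{-1}$. We may assume $\lambda\ge\Lambda$, since the bound is trivial otherwise.

*Step 1: one pair.* Take a pair with regular halves, where $A\subset\mathcal C_j^{(K_0)}$ and $B\subset\mathcal C_l^{(K_0)}$, possibly with $j=l$. Put $d=\theta_j-\theta_l$, $\rho=\tau(w)^{1/2}$, and $M=\max(\|d\|,\rho)$. By Lemma 3,
$$
\widehat\theta_{A_r}-\widehat\theta_{B_r}=d+R_r+\xi_r,\qquad r=1,2,
$$
where $(R_1,\xi_1)$ is independent of $(R_2,\xi_2)$, $E\xi_r=0$, and $\operatorname{cov}(\xi_r)\preceq(2\Lambda/w)I$.

Since $s\le c_0\gamma$, we have $2\Lambda s/w\le\rho/20$. The event $\mathcal E_r=\{\|R_r\|\le\rho/10\}$ therefore satisfies
$$
P(\mathcal E_r^c)\le\frac{4\Lambda\sqrt m/w}{(\rho/20)^2}\le\frac{1600\Lambda}{\lambda}.
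$$
Expand
$$
T=\langle d+R_1,d+R_2\rangle+\langle d+R_1,\xi_2\rangle+\langle\xi_1,d+R_2\rangle+\langle\xi_1,\xi_2\rangle .
$$
On $\mathcal E_1\cap\mathcal E_2$, the first term is within $0.21M^2$ of $\|d\|^2$. By independence and $\sqrt m/w\le M^2/\lambda$,
$$
E\{\langle d+R_1,\xi_2\rangle^2\,1_{\mathcal E_1}\}\le\frac{2.42\Lambda M^4}{\lambda},\qquad E\langle\xi_1,\xi_2\rangle^2\le\frac{4\Lambda^2m}{w^2}\le\frac{4\Lambda M^4}{\lambda}.
$$
The third term is bounded like the second. Apply Markov's inequality to the squares of the last three terms, at level $(0.09M^2)^2$. This gives
$$
P\big(\,|T-\|d\|^2|\ge M^2/2\,\big)\le q:=4300\Lambda/\lambda .
$$
If $d=0$, the pair thus votes against the candidate with probability at most $q$. If $\|d\|\ge2\rho$, it fails to do so with probability at most $q$.

*Step 2: one comparison.* In comparing $K<K'$, suppose that cell $k$ of candidate $K$ contains $n_k$ cores. Since $\sum_kn_k=K'$, the number of pairs is
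$$
J=\sum_{k=1}^K\lfloor n_k/2\rfloor\ge(K'-K)/2 .
$$
Distinct cores lie in distinct cells of candidate $K'$, so the votes are independent.

If $K=K_0$, every pair has $d=0$, and a pair with an irregular half never votes against $K$. If $K'=K_0$, every pair has regular halves and $\|d\|\ge2\rho$, by (C3) and (2.2). In either case, each pair errs with probability at most $q$, and a wrong decision requires at least $\lceil J/2\rceil$ errors. For $q\le1/8$, the probability of a wrong decision is at most
$$
2^Jq^{\lceil J/2\rceil}\le(4q)^{\lceil(K'-K)/4\rceil}.
$$

*Step 3: all comparisons.* If every comparison involving $K_0$ is decided correctly, then $K_0$ survives and excludes every smaller candidate. Hence
$$
P(\widehat K\neq K_0)\le2\sum_{k\ge1}(4q)^{\lceil k/4\rceil}=8\sum_{r\ge1}(4q)^r\le64q=\frac{1}{c_0\lambda}.
$$
For $q>1/8$ this bound is trivial. ∎

### A.3 Proof of Theorem 4

Let $x_i=(1,u_i)^T$, let the errors $\varepsilon_i$ be standard normal, and let $\Theta=[-10,10]^2$. Take
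$$
\theta_1=(0,0)^T,\qquad\theta_2=(0,\delta)^T,\qquad\theta_3=(3,0)^T .
$$
For a constant $\kappa_1\ge1$ chosen below, put
$$
\rho=(\kappa_1\log n/\Delta)^{1/2}\to0,\qquad u_*=\rho^{1/(\alpha+1)},\qquad\eta=\rho/u_*,
$$
with $u_*=1$ if $\alpha=\infty$. For finite $\alpha$, we have $\eta=u_*^\alpha$. In all cases $\eta n\to\infty$.

Let $F$ consist of $\lceil\eta n/10\rceil$ subjects with $u_i=u_*$. Divide the other subjects as evenly as possible into groups $I_1,\dots,I_4$. Within each group, assign $u_i=1$ and $u_i=2$ as evenly as possible. The true clusters are $I_1\cup I_2$, $I_3\cup F$, and $I_4$, in that order.

Choose $S\subset I_4$ with $|S|=N_n$. Candidate 2 consists of $I_4$ and its complement. Candidates 3 and 4 are
$$
\{I_1\cup I_2\cup S,\ I_3\cup F,\ I_4\setminus S\},\qquad\{I_1,\ I_2\cup F,\ I_3,\ I_4\}.
$$

*The conditions hold.* The $b_i$ may be taken constant, and $h_i(\theta,\theta')\asymp|x_i^T(\theta-\theta')|$ on $\Theta$. Each intersection named in (C1) contains at least $n/20$ subjects at each of $u=1$ and $u=2$. This gives (C1).

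For pairs of labels involving 3, we have $h_i\ge c$. For labels 1 and 2, we have $h_i\ge c\delta u_i$. If $L$ is large and $t<1/L$, the index set in (C2) is thus contained in $F$, and is empty unless $u_*\le Ct$. For finite $\alpha$, (C2) follows from $|F|\le Cnu_*^\alpha$. For $\alpha=\infty$, the set is empty.

*Candidate 4 is not excluded.* The least squares estimates in $I_1,I_3,I_4$ have means $\theta_1,\theta_2,\theta_3$. The estimate in $I_2\cup F$ has mean
$$
\Big(\sum_{I_2\cup F}x_ix_i^T\Big)^{-1}|F|\,\delta u_*\,(1,u_*)^T,
$$
whose norm is of exact order $\eta u_*\delta=\rho\delta$. The four means are therefore at mutual distance at least $c\rho\delta$.

The estimation errors are $O_p(n^{-1/2})=o_p(\rho\delta)$. With probability tending to one, all four estimates lie in $\Theta$, and every ordered pair of cells satisfies
$$
D(\mathcal C,\mathcal C')=\sum_{i\in\mathcal C}\{x_i^T(\widehat\theta_{\mathcal C}-\widehat\theta_{\mathcal C'})\}^2\ge cn\rho^2\delta^2=c\kappa_1\log n .
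$$
Here $c$ does not depend on $\kappa_1$. Choosing $\kappa_1>2/c$ makes (2.1) fail for every pair.

*AIC prefers candidate 4.* Let $\beta_K$ be the squared distance from the mean vector to the linear model space of candidate $K$. The least squares residual sum of squares equals
$$
\|\varepsilon\|^2+\beta_K+O_p(1+\sqrt{\beta_K}).
$$
For candidate 3, the restriction to $\Theta$ can only increase it. Fitting $\theta_1$ on $I_2\cup F$ shows that
$$
\beta_4\le|F|\delta^2u_*^2\le C\Delta\rho u_*=C\Delta\rho^{2(1-a)}\le C\kappa_1s_n^* .
$$
At each value of $u$, the cell $I_1\cup I_2\cup S$ has $n_u\ge n/5$ subjects with mean 0 and $s_u\le n/20$ subjects with mean 3. Hence
$$
\beta_3\ge\sum_{u=1}^2\frac{9n_us_u}{n_u+s_u}\ge4N_n.
$$
For large $\kappa$, we have $\beta_3\ge2\beta_4$ and $\beta_3\to\infty$. Thus $AIC(4)<AIC(3)$ with probability tending to one, and neither criterion selects 3.

*BIC.* Repeat the construction with $F=\emptyset$. Then (C2) holds with $\alpha=\infty$, and $\beta_4=0$. If $N_n\ge\log n$, then
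$$
BIC(3)-BIC(4)\ge4N_n\{1+o_p(1)\}-2\log n,
$$
which is positive with probability tending to one. ∎

### A.4 Proof of Theorem 5

*The design.* Let $X$ be a $w\times m$ matrix of independent random signs. Its smallest singular value is at least $\sqrt w-C(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$. Also,
$$
E\sup_{\|u\|=1}\|Xu\|_3\le C(\sqrt m+w^{1/3}).
$$
These facts follow from Theorems 4.6.1 and 8.7.1 of Vershynin (2018). For $w\ge\kappa m^{3/2}$ with $\kappa$ large, some realization is therefore regular with an absolute constant $L\ge3$. Multiply each row by its first entry. This preserves regularity and makes the first column an intercept.

Let each of the groups $I_0,\dots,I_K$ consist of two copies of this design. Candidate $K+1$ consists of the groups. Candidate $K$ merges $I_0$ with $I_1$, and the smaller candidates are obtained by further merges. Split every cell into halves made of whole copies. This gives (i).

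Let $\theta_1=0$, and let $\theta_2=\mathbf e,\theta_3,\dots,\theta_K$ be the points in the statement. In every model below, $I_j$ has parameter $\theta_j$ for $j\ge1$. Only the model on $I_0$ varies. Take $c_1\le1/8$, so that $\delta_1\le1/2$. Any vector of norm $\delta_1$ is then at distance at least $\delta_1$ from every $\theta_j$.

*Case 1: $\bar s^2\le w\sqrt m$.* Here $\delta_1^2\le2c_1\sqrt m/w$. Under $P_0$, the group $I_0$ has parameter 0, so $K_0=K$. Under $P_\theta$, it has a parameter $\theta$ of norm $\delta_1$, so $K_0=K+1$. In both cases $S=\emptyset$.

Let $\bar P$ be the average of $P_\theta$ over the uniform distribution on this sphere, and put $t_i(\theta)=\tanh(x_i^T\theta/2)$. Then $dP_\theta/dP_0=\prod_{I_0}\{1+(2y_i-1)t_i(\theta)\}$. For independent $\theta,\theta'$,
$$
1+\chi^2(\bar P,P_0)=E\prod_{i\in I_0}\{1+t_i(\theta)t_i(\theta')\}\le E\exp\Big\{\sum_{i\in I_0}t_i(\theta)t_i(\theta')\Big\}.
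$$
For fixed $\theta'$, the exponent is an odd function of $\theta/\delta_1$, with Lipschitz constant at most $Cw\delta_1^2$. A centered $M$-Lipschitz function $\phi$ of a uniform point on the unit sphere satisfies $Ee^\phi\le e^{CM^2/m}$ (Vershynin, 2018, Theorem 5.1.4). Hence
$$
\chi^2(\bar P,P_0)\le e^{Cw^2\delta_1^4/m}-1\le e^{4Cc_1^2}-1.
$$
For small $c_1$, the total variation distance is at most $1/3$. The error probabilities under $P_0$ and $\bar P$ then sum to at least $2/3$, which proves (ii).

*Case 2: $\bar s^2>w\sqrt m$.* Here $\bar s\ge m$ and $\delta_1\le\sqrt{2c_1}\,\bar s/w$. Let $\pi(t)=(1+e^{-t})^{-1}$. In the first model, $I_0$ has parameter $\delta_1\mathbf e$, so $K_0=K+1$ and $S=\emptyset$. Its responses are independent Bernoulli variables with mean $\pi(\delta_1)$.

For the second, take $K_0=K$. Give each member of $I_0$, independently, label 2 with probability
$$
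\epsilon=\frac{\pi(\delta_1)-1/2}{\pi(1)-1/2}\le2\delta_1,
$$
and label 1 otherwise. After averaging over the labels, the responses have exactly the same distribution as in the first model.

Let $\eta_i$ indicate label 2 for $i\in I_0$, so that $E|S|=2w\epsilon$. We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For independent signs $\sigma_i$ and fixed vectors $v_i$, it gives
$$
E\sup_{\|u\|=1}\Big|\sum_i\sigma_i|v_i^Tu|\Big|\le2E\Big\|\sum_i\sigma_iv_i\Big\|.
$$
Since $|\nu_i|\le1$ and $\|x_i\|^2=m$, symmetrization and contraction yield
$$
Es\le\epsilon\sup_{\|u\|=1}\sum_{I_0}|x_i^Tu|+4E\Big\|\sum_{I_0}\sigma_i\eta_ix_i\Big\|\le2Lw\epsilon+4\sqrt{2w\epsilon m}\le Cc_1^{1/4}\bar s .
$$
For small $c_1$, Markov's inequality gives $P\{\max(s,|S|)>\bar s\}\le1/3$.

Suppose that a rule had error probability below $1/3$ for every model in (ii). Under the first model, it would select $K+1$ with probability above $2/3$. Under the label mixture, it would select $K+1$ with probability at most $1/3+1/3$. The two distributions are equal, which is a contradiction. ∎
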